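\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cl}{\mathrm{cl}}

\title{Frame Slotted Aloha with Ideal Inter-Frame Interference Cancellation: Stability and the Exact Throughput--Load Tradeoff of Acknowledgement-Based Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Frame Slotted Aloha (FSA) discards collided slots, which limits its stable arrival rate to $1/e$ under single packet reception. We study FSA under continuing arrivals when the receiver has unlimited memory and perfectly cancels each decoded packet from all earlier frames. For every symmetric monotone reception model, we show that the classical stability threshold $\Phi(\alpha)$ at $\alpha$ transmissions per slot is replaced by $\Psi(\alpha)=\int_0^\alpha\Phi(y)\,dy/y$, in the limit of a small access probability and long, slowly shrinking frames. Thus $\alpha e^{-\alpha}$ becomes $1-e^{-\alpha}$, and a receiver that resolves $M$ simultaneous packets supports every rate below $M$. The frame length is controlled by one bit per frame, without knowledge of the backlog. If every user transmits in every frame, as in classical FSA, all rates up to $0.942$ can still be stabilised under single packet reception. Finally, for Poisson arrivals and the same receiver, we prove that $\Psi(\alpha)$ is exactly the capacity at load $\alpha$ of protocols whose users share a clock, repeat their packets and hear only their own acknowledgements. Acknowledgements therefore allow the converse bound of coded slotted Aloha to be approached at every rate.
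\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

In Frame Slotted Aloha (FSA), a user sends its packet in one random slot of each frame until it is acknowledged. This simplicity has made FSA the basis of tag identification in RFID systems~\cite{EPC}. Yu and Chen~\cite{YuChen} studied its stability when the frame length is matched to the backlog, so that a slot carries $\alpha$ transmissions on average. Their threshold is $\alpha e^{-\alpha}$ with single packet reception (SPR). With multipacket reception of order $M$ (MPR-$M$) it is
\begin{equation}\label{eq:classical}
\Phi(\alpha)=\sum_{k=1}^{M}k\,e^{-\alpha}\frac{\alpha^k}{k!}.
\end{equation}

Successive interference cancellation (SIC) gives a way past these limits: the receiver stores collisions and subtracts packets from them as they are decoded. The best known schemes of this kind redesign the transmitter, using optimised repetition degrees or spatial coupling~\cite{Liva,NP,SC}. Their throughput at a given number of transmissions per packet obeys a converse bound~\cite{PLC,SPL}, from which the reported designs remain separated. With three transmissions per packet under SPR, for example, spatial coupling reaches $0.9178$ and the bound is $0.9405$~\cite{SPL}.

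We ask what FSA itself achieves when SIC is added to the receiver in the dynamic setting of~\cite{YuChen}. The arrivals turn out to help. An old slot contains only old packets, most of which have been decoded, so it is easy to resolve. Resolving it simplifies slightly younger slots, and a decoding wave follows the arrivals. We prove that this wave recovers essentially everything that the collisions can yield.

\subsection{Summary of Contributions}

All results assume ideal cancellation, unlimited receiver memory and a symmetric monotone reception model. Such models include SPR, MPR-$M$, erasures and capture under independent fading.
\begin{itemize}
\item Firstly, we determine the stability threshold of FSA with SIC when users join each frame with a small probability and frames are long and shrink slowly. In this limit it equals $\Psi(\alpha)=\int_0^\alpha\Phi(y)\,dy/y$. Stability holds for i.i.d.\ arrivals with finite mean and a positive probability of an empty slot. The matching instability result also assumes finite variance.
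\item Secondly, for SPR and users that transmit in every frame, we show that all rates below $0.9426$ can be stabilised.
\item Finally, for Poisson arrivals we prove that no acknowledgement-based protocol with $\alpha$ transmissions per slot delivers more than $\Psi(\alpha)$ packets per slot. With a common clock, every smaller rate is achieved with bounded mean delay.
\end{itemize}

\subsection{Paper Organisation}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:model} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:stab} analyses the stability of FSA and Section~\ref{sec:cap} determines the capacity of acknowledgement-based access. Section~\ref{sec:concl} concludes. Three lemmas are proved in the appendices.

\section{Related Work}\label{sec:related}

\textbf{Stability without cancellation.} Ghez, Verd\'u and Schwartz~\cite{Ghez} analysed slotted Aloha with MPR. Schoute~\cite{Schoute} studied dynamic frame lengths, and~\cite{YuChen} gave the stability conditions recalled above. Our multiplicative control rule is of the same family as those of~\cite{HvL,EPC}. Among acknowledgement-based protocols, all backoff protocols are unstable~\cite{GL}, whereas a common clock permits bounded mean delay at rates up to about $1/e$~\cite{GMPS}. The hierarchy of retries in Section~\ref{sec:ach} follows the idea of~\cite{GMPS}.

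\textbf{Coded random access.} Repetition with SIC inside a frame was introduced in~\cite{CRDSA} and linked to codes on graphs in~\cite{Liva}. Its throughput approaches one as the repetition degrees grow~\cite{NP}. The converse bound for coded slotted Aloha was derived in~\cite{PLC} for SPR and in~\cite{SPL} for MPR-$M$, and extended to further receivers in~\cite{CCPR}. In our notation it reads $\Lambda\le\Psi(\alpha)$. It concerns transmissions that do not depend on the decoding process, so it does not cover users that stop when acknowledged. Spatial coupling comes close to it at low code rates~\cite{SC,SPL,CCPR}. Sandgren, Graell i Amat and Br\"annstr\"om~\cite{Sandgren} observed that continuing arrivals produce a decoding wave by themselves. They computed thresholds numerically for fixed repetition degrees, and found that the gain is lost if the system starts fully loaded. Their wave is the closest precedent for the mechanism used here.

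\textbf{Cancellation with feedback.} Inter-frame SIC for framed Aloha was proposed for RFID tag reading by Ricciato and Castiglione~\cite{RC}. Frameless Aloha~\cite{Frameless} resolves one batch of users at a time. Kissling~\cite{Kissling} studied retransmissions with SIC confined to a frame, and~\cite{Recayte} uses early decoding to save transmissions. Tree splitting with SIC is stable up to $\ln2$~\cite{SICTA}, and purpose-built protocols for the infinite-population model approach rate one~\cite{PVH}.

\textbf{Techniques.} We use density evolution~\cite{LMS,RU} and a state-dependent drift argument as in~\cite{MT}. Integrals of the success probability are familiar from area theorems and potential functions~\cite{RU,Yedla,CCPR}. Comparing a count with a Poisson variable through size biasing is a known device~\cite{DLU}.

In summary, throughput close to one is not new in itself. To our knowledge, the stability threshold of FSA with inter-frame SIC and the exact capacity of acknowledgement-based access with SIC at each load have not been determined before.

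\section{System Model}\label{sec:model}

\subsection{Random access model in FSA}

Every packet belongs to a different user. The protocol, called FSA-SIC, has parameters $p\in(0,1]$, $\alpha>0$, $\delta>0$ and integers $J,L_{\min}\ge2$. Frame $i$ has $L_i\ge L_{\min}$ slots and starts with $X_i$ backlogged packets. Each of them, independently with probability $p$, is sent in one uniformly chosen slot. The \emph{load of frame} $i$ is $\rho_i=pX_i/L_i$. The users of~\cite{YuChen} correspond to $p=1$.

The receiver stores all slots. When it decodes a packet, it learns where the copies were sent, for instance from a seed in the header, and cancels them. At the end of a frame it decodes as far as possible and acknowledges the decoded packets, which leave. It also measures the fraction $I_i$ of slots in which nobody transmitted, and announces with one bit the next length
\begin{equation}\label{eq:rule}
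L_{i+1}=\begin{cases}JL_i,&I_i<e^{-\alpha}\quad\text{(expansion)},\\
\max\{L_{\min},\lfloor L_i/(1+\delta)\rfloor\},&I_i\ge e^{-\alpha}\quad\text{(contraction)}.\end{cases}
\end{equation}

\subsection{Traffic model}

The numbers of new packets in different slots are i.i.d., have mean $\Lambda\in(0,\infty)$ and vanish with positive probability. The $N_i$ packets that arrive during frame $i$ join the backlog of frame $i+1$.

\subsection{Packet success probability}

Transmissions carry i.i.d.\ marks, such as fading gains, and slots carry i.i.d.\ states, such as noise levels. These are independent of each other, of the traffic and of the users' random choices. A fixed measurable rule decides whether a packet is \emph{decodable} in a slot. The rule depends on the state, the packet's mark and the multiset of marks of the other uncancelled packets there. We assume it is \emph{monotone}: a decodable packet stays decodable when another packet is cancelled. ``Reception model'' always means a model of this symmetric monotone kind.

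Let $g_k$ be the probability that a given one of $k$ packets is recovered from their slot alone, allowing cancellation within the slot. Then $g_1\ge g_2\ge\cdots$, and we assume $g_1>0$. Define
\[
g(y)=\sum_{k\ge0}e^{-y}\frac{y^k}{k!}\,g_{k+1},\qquad \Phi(\alpha)=\alpha g(\alpha),\qquad \Psi(\alpha)=\int_0^\alpha g(y)\,dy,\qquad\psi(n)=\sum_{k=1}^ng_k .
\]
Here $\Phi$ is the throughput at Poisson load $\alpha$ of a receiver without memory. The function $g$ is continuous and nonincreasing with values in $(0,1]$, and $e^yg(y)$ is nondecreasing. Hence $\Psi$ is strictly increasing, concave and $1$-Lipschitz, and $\Phi\le\Psi$. Differentiation shows that $\Psi(\alpha)=\E\psi(\Poi(\alpha))$.

Under MPR-$M$ we have $g_k=1$ for $k\le M$ and $g_k=0$ otherwise. Then $\Phi$ is~\eqref{eq:classical} and
\[
\Psi(\alpha)=\E\min\{\Poi(\alpha),M\}.
\]
SPR is the case $M=1$, where $\Psi(\alpha)=1-e^{-\alpha}$.

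\subsection{Acknowledgement-based protocols}

A user that hears only its own acknowledgement can make all its random choices in advance. In an \emph{acknowledgement-based protocol}, therefore, each new packet independently draws a set of future slots, its \emph{schedule}. It is sent in those slots until it is acknowledged. The law of the schedule may depend on the arrival slot, on $\Lambda$ and on common randomness independent of the traffic and the channel. The system starts empty. The receiver is the one above and may decode and acknowledge after any slot.

\section{Main results}\label{sec:main}

We answer three questions.
\begin{itemize}
\item \textbf{Q1}: Which arrival rates does FSA-SIC support at a given load?
\item \textbf{Q2}: How much can be gained if users transmit in every frame?
\item \textbf{Q3}: Could other retransmission schedules do better?
\end{itemize}

The frame length, the backlog and the uncancelled content of the stored slots form a Markov chain. Its \emph{empty state} has $X=0$ and $L=L_{\min}$.

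\begin{definition}
FSA-SIC is stable if, from every state, the expected number of slots until the next visit to the empty state is finite. It is unstable otherwise. The load of a stable system is its long-run number of transmissions per slot.
\end{definition}

The empty state is a regeneration point and can be repeated immediately, so a stable system is ergodic.

\subsection{Results for FSA-SIC}

\begin{theorem}\label{th:main}
Fix a reception model, $\alpha>0$ and $p\in(0,1]$, and put
\[
\Lambda_p(\alpha)=\frac{\Psi(\alpha)}{p+e^{2p\Psi(\alpha)}}.
\]
\begin{enumerate}
\item For every $\lambda\in(0,\Lambda_p(\alpha))$ there are $\delta_0>0$ and $J_0$ with the following property. If $\delta\le\delta_0$ and $J\ge J_0$, then FSA-SIC is stable for every $L_{\min}$ and every arrival distribution with $\Lambda\le\lambda$.
\item Fix $\delta$, $J\ge4$ and an arrival distribution with finite variance, and put $\hat\alpha=(1+\delta)(\alpha+p\Lambda)$. For every $\eta>0$ and all sufficiently large $L_{\min}$, the system, if stable, has load at most $\hat\alpha+\eta$. If $\Lambda>\Psi(\hat\alpha)$, it is unstable for all sufficiently large $L_{\min}$.
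\end{enumerate}
\end{theorem}

\begin{remark}
As $p,\delta\to0$, both thresholds tend to $\Psi(\alpha)$, which answers Q1.
\begin{itemize}
\item Under SPR, $\Psi(\alpha)$ is the fraction of non-idle slots. In the limit, every collision eventually delivers a packet.
\item Under MPR-$M$, every $\Lambda<M$ can be stabilised, and no slot can deliver more than $M$ packets. Without memory the limits are $0.368$ for $M=1$ and $0.840$ for $M=2$.
\item Every $\Lambda<\Psi(\alpha)$ with finite-variance arrivals can be stabilised at load at most $\alpha$. To see this, apply both parts with a slightly smaller value of $\alpha$.
\end{itemize}
\end{remark}

\begin{theorem}\label{th:one}
Consider SPR with $p=1$, and let
\[
\Lambda^\circ=\frac{\pi^2}{3}-2\ln^22-2\ln2=0.9426\ldots
\]
For every $\lambda\in(0,\Lambda^\circ)$ there are $\alpha$, $\delta$ and $J$ such that FSA-SIC is stable for every $L_{\min}$ and every arrival distribution with $\Lambda\le\lambda$.
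\end{theorem}

\begin{remark}
Regarding Q2, the stable rate of classical FSA can thus be multiplied by more than $2.5$ by changing only the receiver and its choice of frame lengths. We do not claim that $\Lambda^\circ$ is sharp.
\end{remark}

\subsection{Results for acknowledgement-based protocols}

Let $D_T$ and $W_T$ be the numbers of decoded packets and of transmissions in the first $T$ slots. A protocol has \emph{bounded mean delay} if the expected total delay of the packets arriving in a slot is bounded uniformly over slots.

\begin{theorem}\label{th:cap}
Fix a reception model and let the arrivals be Poisson.
\begin{enumerate}
\item Every acknowledgement-based protocol satisfies $\E D_T/T\le\Psi(\E W_T/T)$ for every $T$.
\item If $\Lambda<\Psi(\alpha)$, there is an acknowledgement-based protocol with bounded mean delay and $\limsup_T\E W_T/T\le\alpha$.
\end{enumerate}
\end{theorem}

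\begin{remark}
Bounded mean delay implies $\E D_T/T\to\Lambda$. So for $\Lambda<\Psi(\infty)$, the infimum of the mean number of transmissions per packet over such protocols is exactly $\Psi^{-1}(\Lambda)/\Lambda$. Under SPR this is
\[
\frac1\Lambda\ln\frac1{1-\Lambda}.
\]
Two transmissions per packet give capacity $0.7968$, and three give $0.9405$. Because of its control bit, FSA-SIC is not itself acknowledgement-based. By Theorem~\ref{th:main} it approaches the same curve, so no acknowledgement-based schedule improves on it. This answers Q3.
\end{remark}

\section{Stability Analysis of Frame Slotted Aloha with Interference Cancellation}\label{sec:stab}

We first show that a lightly loaded system stays below load $\alpha$ while its frames shrink slowly. We then show that rule~\eqref{eq:rule} restores this situation from any state. Throughout, w.h.p.\ means with probability tending to one as the initial frame length tends to infinity.

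\subsection{Characterising the backlog}

\begin{lemma}\label{le:mono}
Fix the schedules, marks and slot states. The set of packets that can be decoded from the first $t$ slots depends neither on the decoding order nor on whether acknowledged packets keep transmitting. Adding packets or deleting stored slots never turns an undecoded packet into a decoded one.
\end{lemma}

\begin{proof}
Call a set of packets closed if nothing is decodable after it is cancelled. By monotonicity and induction, any decoding sequence stays inside every closed set. The decoded set is therefore the smallest closed set. It remains closed when slots are deleted, and its union with any added packets is closed in the enlarged system. Finally, a transmission of an acknowledged packet would be cancelled on reception.
\end{proof}

Fix $\mu>0$ and $\delta\ge0$. We consider frames of prescribed relative lengths $\ell_t=(1+\delta)^{1-t}$. Class $j$ consists of the packets that first contend in frame $j$. The relative class sizes are $a_1=\mu$ and $a_j=\Lambda\ell_{j-1}$ for $j\ge2$. For a horizon $K\ge0$ and $1\le t\le K$, define
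\begin{equation}\label{eq:DE}
y_t^{(0)}=\frac p{\ell_t}\sum_{j\le t}a_j,\qquad
y_t^{(d+1)}=\frac p{\ell_t}\sum_{j\le t}a_j\prod_{\substack{j\le s\le K\\ s\ne t}}\bigl(1-pg(y_s^{(d)})\bigr).
\end{equation}
The recursion is monotone, so the iterates decrease to a fixed point $(y_t)$, which depends on $K$. Put
\begin{equation}\label{eq:rx}
r_t=1-pg(y_t),\qquad x_t=\prod_{s=t}^Kr_s,\qquad x_{K+1}=1,
\end{equation}
and define
\[
u_{K+1}=\frac p{\ell_{K+1}}\sum_{j\le K+1}a_jx_j .
\]
In particular $u_1=p\mu$.

\begin{lemma}\label{le:DE}
Fix $K$. Take any sequence of initial states with $L_1\to\infty$ and $X_1\le\mu L_1$, and prescribe frame lengths with $L_t/L_1\to\ell_t$. For every $\xi>0$, w.h.p.\ $\rho_{K+1}\le u_{K+1}+\xi$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:mono} we may assume that $X_1=\lfloor\mu L_1\rfloor$, that no slot is stored initially, and that all packets keep contending until frame $K$. By the law of large numbers we may condition on class sizes $(a_j+o(1))L_1$.

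Join each packet to the slots in which it is sent. Slot choices are independent, so the neighbourhood of any fixed depth of a given packet converges in total variation to the following tree. A class-$j$ packet has, independently with probability $p$, one child slot in each frame $s\in[j,K]$ other than that of its parent. A slot of frame $t$ has independent $\Poi(pa_j/\ell_t)$ numbers of child packets of the classes $j\le t$. The neighbourhoods of two given packets are asymptotically independent.

Truncate the tree, treat the packets at the truncation level as undecoded, and decode towards the root. A slot with $\Poi(y)$ undecoded children recovers its parent with probability $g(y)$, because its marks are independent of the subtrees. By Poisson thinning and induction, a slot of frame $t$ with $d$ levels of slots below it has $\Poi(y_t^{(d)})$ undecoded children.

Every packet recovered in this way is also recovered by the receiver. By Chebyshev's inequality, the undecoded fraction of class $j$ is thus at most $\prod_{s=j}^K(1-pg(y_s^{(d)}))+o(1)$ in probability. Taking $d$ large proves the claim.
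\end{proof}

The next definition isolates the property of the fixed point that we need.

\begin{definition}\label{def:sus}
A rate $\mu>0$ is sustainable for $(p,\alpha)$ if the following holds for every $K\ge0$ and all $y_1,\dots,y_K\in[0,\alpha]$. Define $r_t,x_t$ by~\eqref{eq:rx}, let $w_0=0$ and $w_t=r_ty_t$ for $1\le t\le K$, and let $w_{K+1}\ge0$. If
\begin{equation}\label{eq:inc}
w_t-w_{t-1}\le p\mu x_t\qquad(1\le t\le K+1),
\end{equation}
then $w_{K+1}<\alpha$.
\end{definition}

To motivate the next lemma, take equality in~\eqref{eq:inc} and let $p\to0$. The recursions become $\dot w=\mu x$ and $\dot x=g(w)x$, which conserve $\mu x-\Psi(w)$. The lemma is a one-sided discrete form of this conservation law.

\begin{lemma}\label{le:sus}
Every $\mu\in(0,\Lambda_p(\alpha))$ is sustainable for $(p,\alpha)$.
\end{lemma}

\begin{proof}
Since $\mu<\Psi(\alpha)$ and $\Phi(y_t)\le\Psi(\alpha)$, we have for $t\le K$
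\[
y_t-w_{t-1}=p\Phi(y_t)+w_t-w_{t-1}\le2p\Psi(\alpha).
\]
As $g$ is nonincreasing and $e^yg(y)$ is nondecreasing, this gives $g(w_{t-1})\le e^{2p\Psi(\alpha)}g(y_t)$. Using the concavity of $\Psi$, then~\eqref{eq:inc} and $x_t\le x_{t+1}$,
\[
\Psi(w_t)-\Psi(w_{t-1})\le g(w_{t-1})\,p\mu x_t\le\mu e^{2p\Psi(\alpha)}pg(y_t)x_{t+1}=\mu e^{2p\Psi(\alpha)}(x_{t+1}-x_t).
\]
Also $\Psi(w_{K+1})-\Psi(w_K)\le p\mu$. Summing gives $\Psi(w_{K+1})\le\mu(e^{2p\Psi(\alpha)}+p)<\Psi(\alpha)$.
\end{proof}

For $p=1$ a more accurate summation is needed. It is given in Appendix~\ref{app:one}.

\begin{lemma}\label{le:one}
Under SPR, every $\mu\in(0,\Lambda^\circ)$ is sustainable for $(1,\alpha)$ when $\alpha$ is large enough.
\end{lemma}

\begin{lemma}\label{le:below}
Let $\mu$ be sustainable for $(p,\alpha)$, let $\Lambda\le\lambda<\mu$, and let
\begin{equation}\label{eq:delta}
0\le\delta\le\delta_0:=\frac{p\,g(\alpha)(\mu-\lambda)}{2\mu}.
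\end{equation}
Then $u_t<\alpha$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Definition~\ref{def:sus} with $K=0$ gives $u_1=p\mu<\alpha$. Suppose $u_1,\dots,u_K<\alpha$, and take the fixed point for horizon $K$.

We first check that $y_t\le u_t$ for $t\le K$. For indices below $t$, recursion~\eqref{eq:DE} with horizon $K$ differs from that with horizon $t-1$ only by extra factors at most one. By induction on $d$, the values $y_1,\dots,y_{t-1}$ are at most their counterparts for horizon $t-1$. Dropping the factors with $s>t$ from the equation for $y_t$ now gives $y_t\le u_t<\alpha$. In particular $x_t\le(1-pg(\alpha))x_{t+1}$.

Put $w_t=(p/\ell_t)\sum_{j\le t}a_jx_j$ for $t\le K+1$. The fixed-point equation gives $w_t=r_ty_t$ for $t\le K$, and $w_{K+1}=u_{K+1}$. Moreover
\[
w_1=p\mu x_1,\qquad w_t=(1+\delta)(w_{t-1}+p\Lambda x_t)\quad(t\ge2).
\]
Let $B=2\mu/g(\alpha)$. We claim that $w_t\le Bx_t$. This holds for $t=1$. If it holds for $t-1$, then
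\[
w_t\le(1+\delta)\bigl(B(1-pg(\alpha))+p\mu\bigr)x_t=(1+\delta)\bigl(1-\tfrac12pg(\alpha)\bigr)Bx_t\le Bx_t .
\]
Consequently, for $t\ge2$,
\[
w_t-w_{t-1}=p\Lambda x_t+\frac{\delta}{1+\delta}w_t\le(p\lambda+\delta B)x_t\le p\mu x_t .
\]
So~\eqref{eq:inc} holds, and $u_{K+1}<\alpha$.
\end{proof}

\subsection{Stability analysis}

Given the state at the start of frame $i$, the indicators that two slots are idle are negatively correlated, since $1-2p/L_i\le(1-p/L_i)^2$. Conditionally on that state, therefore,
\begin{equation}\label{eq:idle}
\E I_i=(1-p/L_i)^{X_i}\le e^{-\rho_i},\qquad \mathrm{Var}\,I_i\le e^{-\rho_i}/L_i .
\end{equation}
In particular $I_i-e^{-\rho_i}\to0$ in probability as $L_i\to\infty$, uniformly in the state.

\begin{proof}[Proof of Theorem~\ref{th:main}(1) and Theorem~\ref{th:two-alias}]
By Lemma~\ref{le:sus} or Lemma~\ref{le:one}, there is a sustainable $\mu>\lambda$. Take $\delta_0\le1/2$ from~\eqref{eq:delta} and set
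\[
\bar\rho=2(\alpha+1+\mu),\qquad J_0=\max\Bigl\{6,\frac{\bar\rho+\mu}{p\mu}\Bigr\}.
\]
Let $0<\delta\le\delta_0$, $J\ge J_0$ and $\rho^*=\max\{2p\mu J,\alpha+1\}$. We use the Lyapunov function
\[
V_i=\max\{L_i,\ X_i/\mu-L_i\}.
\]

\textbf{Step 1: $\rho_1>\rho^*$.}
Here $L_2\le JL_1\le X_1/(2\mu)$. Hence $V_1=X_1/\mu-L_1$ and $V_2\le(X_1+N_1)/\mu-L_2$. By~\eqref{eq:idle} and Markov's inequality, a contraction has probability at most $e^{\alpha-\rho_1}<1/2$. So $\E L_2\ge3L_1$, and
\begin{equation}\label{eq:drift1}
\E V_2-V_1\le2L_1-\E L_2\le-L_1 .
\end{equation}

\textbf{Step 2: $\rho_1\le\rho^*$ and $L_1$ is large.}
Call frame $i$ \emph{light} if $X_i\le\mu L_i$. Fix $K$ and take any sequence of initial states with $\rho_1\le\rho^*$ and $L_1\to\infty$. The first $K$ frame lengths all tend to infinity, and a contraction divides the length by a factor in $[1+\delta,2]$. W.h.p.\ the following hold in the first $K$ frames.
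\begin{enumerate}
\item[(a)] $N_i\le\mu L_i$.
\item[(b)] Every frame with $\rho_i>\alpha+1$ ends in an expansion.
\item[(c)] From the first light frame on, there is no expansion.
\end{enumerate}
Statement (a) is the law of large numbers, and (b) follows from~\eqref{eq:idle}. For (c), restart at the first light frame and compare with the system that always contracts. By Lemmas~\ref{le:DE} and~\ref{le:below}, there is $\xi>0$ such that its first $K$ loads are w.h.p.\ at most $\alpha-\xi$. By~\eqref{eq:idle}, its idle fractions then exceed $e^{-\alpha}$ w.h.p., and on that event the two systems coincide.

Assume (a)--(c). An expansion gives $\rho_{i+1}\le(\rho_i+\mu)/J$, and a contraction gives $\rho_{i+1}\le2(\alpha+1+\mu)=\bar\rho$. While $\rho_i>\bar\rho$, the frame expands and $\rho_{i+1}\le\rho_i/3$. This lasts at most $K_1=\lceil\log_3\rho^*\rceil$ frames. Once $\rho_i\le\bar\rho$, an expansion gives $\rho_{i+1}\le p\mu\le\bar\rho$, which is a light frame. So the load stays at most $\bar\rho$, and by (c) at most one more expansion occurs. For $K>K_1$ we obtain
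\[
V_{K+1}\le\frac{\bar\rho}{p\mu}L_{K+1}\le J^{K_1+2}(1+\delta)^{-(K-K_1-1)}L_1 .
\]
Fix $K$ so large that the right side is at most $L_1/4$.

In every case the $K$ frames last at most $KJ^KL_1$ slots. If $N$ is the number of arrivals in that many slots, then
\[
V_{K+1}/L_1\le J^K+\rho^*/(p\mu)+N/(\mu L_1).
\]
This bound is uniformly integrable, since the arrivals are i.i.d.\ with finite mean. The sequence of initial states was arbitrary, so there is $L^*\ge L_{\min}$ such that
\begin{equation}\label{eq:drift2}
\E V_{K+1}\le L_1/2\le V_1-L_1/2\qquad\text{whenever }\rho_1\le\rho^*,\ L_1>L^*.
\end{equation}

\textbf{Step 3: return to the empty state.}
Let $\mathcal C$ be the set of states with $\rho\le\rho^*$ and $L\le L^*$. Outside $\mathcal C$, advance the chain by one frame or by $K$ frames, according to Steps 1 and 2. By~\eqref{eq:drift1} and~\eqref{eq:drift2}, the quantity $2KJ^KV$ plus the number of elapsed slots is a nonnegative supermartingale until $\mathcal C$ is reached. The expected number of slots needed to reach $\mathcal C$ is thus at most $2KJ^KV_1$.

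On $\mathcal C$ both $X$ and $L$ are bounded. A frame with $X\ge1$ decodes a packet with probability at least $(p/L)2^{-X}g_1$, as it suffices that a given packet is alone and decodable in the first slot. A frame with $X=0$ shortens $L$ unless $L=L_{\min}$. Any bounded number of slots is free of arrivals with positive probability. Hence there are $n$ and $\epsilon>0$ such that, from every state of $\mathcal C$, the chain is in the empty state $n$ frames later with probability at least $\epsilon$.

These $n$ frames have bounded duration and leave $\E V$ bounded. An attempt followed by a return to $\mathcal C$ therefore takes a bounded expected number of slots. At most $1/\epsilon$ attempts are needed on average, which proves stability.
\end{proof}

\subsection{System behavior in instability region}

By Lemma~\ref{le:mono} we may let the receiver visit the stored slots cyclically, recovering at each visit all that the visited slot allows. We \emph{credit} each packet to the slot from which it is first recovered. In the protocols considered here, the marks and state of a slot affect the rest of the system only through the results of these visits.

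\begin{lemma}\label{le:yield}
Condition on all randomness except the marks and state of one slot. If the slot contains $n$ undecoded packets on reception, the expected number of packets ever credited to it is at most $\psi(n)$.
\end{lemma}

For MPR-$M$ this is immediate, since $\psi(n)=\min\{n,M\}$. The general case is proved in Appendix~\ref{app:yield}.

\begin{proof}[Proof of Theorem~\ref{th:main}(2)]
Assume that the system is stable and start it empty. Let the first return to the empty state take $\tau$ frames and $T$ slots. By the renewal-reward theorem, the load is
\[
G=\frac{\E\sum_{i\le\tau}\rho_iL_i}{\E T}.
\]

\textbf{Step 1: bounding the load.}
Fix $\xi>0$. For large $L_{\min}$, a contraction divides the length by at most $\theta=1+\delta+\xi$. Put
\[
\alpha'=\theta(\alpha+\xi+p\Lambda),\qquad Q_i=L_i\bigl((\rho_i-\alpha')^+\bigr)^2,\qquad Z_i=p(N_i/L_i-\Lambda).
\]
The conditional mean of $L_iZ_i^2$ is at most the variance of the arrivals in a slot. From $\rho_{i+1}\le(L_i/L_{i+1})(\rho_i+p\Lambda+Z_i)$ and $p\Lambda\le\alpha'$ we get
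\[
Q_{i+1}\le\begin{cases}\frac2J\,(Q_i+L_iZ_i^2)&\text{after an expansion},\\[2pt]
2\theta^2\bigl(L_i\rho_i^2\,\mathbf 1\{\rho_i>\alpha+\xi\}+L_iZ_i^2\bigr)&\text{after a contraction}.\end{cases}
\]
Let $\Delta=e^{-\alpha}-e^{-\alpha-\xi}$. If $\rho_i>\alpha+\xi$, then~\eqref{eq:idle} and Chebyshev's inequality bound the probability of a contraction by $e^{-\rho_i}/(L_i\Delta^2)$. Since $\rho^2e^{-\rho}\le1$, the conditional mean of $Q_{i+1}$ is at most $Q_i/2+C$, where $C$ does not depend on $L_{\min}$.

Sum this inequality over $i\le\min\{\tau,n\}$, use $Q_1=0$ and let $n\to\infty$. This yields
\[
\E\sum_{i\le\tau}Q_i\le2C\,\E\tau\le2C\,\E T/L_{\min}.
\]
As $\rho_iL_i\le(\alpha'+\xi)L_i+Q_i/\xi$, we find $G\le\alpha'+\xi+2C/(\xi L_{\min})$. Choosing $\xi$ small and then $L_{\min}$ large gives $G\le\hat\alpha+\eta$.

\textbf{Step 2: bounding the throughput.}
A slot of frame $i$ contains $\Bin(X_i,q)$ packets, with $q=p/L_i$. A Bernoulli$(q)$ variable can be coupled with a $\Poi(q)$ variable so that it is the larger with probability $e^{-q}-1+q\le q^2$. Since $\psi$ is nondecreasing and $1$-Lipschitz, Lemma~\ref{le:yield} bounds the expected credit of the slot by $\Psi(\rho_i)+\rho_i/L_{\min}$.

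On average $\Lambda\E T$ packets arrive during the cycle, and all are credited to its slots. By Jensen's inequality, $\Lambda\le\Psi(G)+G/L_{\min}$. If $\Lambda>\Psi(\hat\alpha)$, this contradicts Step 1 for small $\eta$ and large $L_{\min}$.
\end{proof}

\section{Capacity Analysis of Acknowledgement-Based Protocols}\label{sec:cap}

\subsection{Upper bound}

Acknowledgements make the transmissions of different users dependent, so the occupancy of a slot is no longer Poisson. We show that this dependence cannot help. We use two standard facts about a Poisson process $\Pi$ with finite intensity measure $\nu$.

\begin{lemma}[{\cite[Theorems 4.1 and 20.4]{LP}}]\label{le:poisson}
For measurable $h\ge0$,
\[
\E\sum_{z\in\Pi}h(z,\Pi)=\int\E h(z,\Pi\cup\{z\})\,\nu(dz).
\]
Moreover, any two bounded increasing functions of $\Pi$ have nonnegative covariance.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:cap}(1)]
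By Lemma~\ref{le:mono}, decoding and acknowledging after every slot maximises $D_T$ and minimises $W_T$, so we assume this is done. Let $n_t$ be the number of transmissions in slot $t$. Then $W_T=\sum_{t\le T}n_t$, and Lemma~\ref{le:yield} gives $\E D_T\le\sum_{t\le T}\E\psi(n_t)$. As $\Psi$ is concave, it suffices to prove
\begin{equation}\label{eq:convex}
\E\psi(n_t)\le\Psi(\E n_t).
\end{equation}
For the same reason we may condition on the slot states and the common randomness.

Describe each packet arriving by time $T$ by its arrival slot, schedule, marks and an independent uniform label. These descriptions form a Poisson process $\Pi$ with finite intensity $\nu$. Let $\mathcal T(\Pi)$ be the set of packets that are scheduled in slot $t$ and undecoded after slot $t-1$. Write $n=n_t=|\mathcal T(\Pi)|$ and $m=\E n$.

By Lemma~\ref{le:mono}, $\mathcal T$ is increasing. So the event $A_z=\{z\in\mathcal T(\Pi\cup\{z\})\}$ is increasing, and on it $|\mathcal T(\Pi\cup\{z\})|\ge n+1$. For any bounded nonincreasing $f\ge0$, Lemma~\ref{le:poisson} gives
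\begin{align}
\E[nf(n-1)]&=\int\E\bigl[\mathbf 1_{A_z}f(|\mathcal T(\Pi\cup\{z\})|-1)\bigr]\nu(dz)\nonumber\\
&\le\int\E[\mathbf 1_{A_z}f(n)]\,\nu(dz)\le\E f(n)\int\Pr(A_z)\,\nu(dz)=m\,\E f(n).\label{eq:stein}
\end{align}
For $s\in[0,1]$ let $H(s)=\E\psi\bigl(\Bin(n,s)+\Poi(m(1-s))\bigr)$, with independent summands. Then
\[
H'(s)=\E[nf_s(n-1)]-m\,\E f_s(n),\qquad f_s(k)=\E\,g_{1+\Bin(k,s)+\Poi(m(1-s))}.
\]
Each $f_s$ is nonincreasing, so $H'\le0$ by~\eqref{eq:stein}. Hence $\E\psi(n)=H(1)\le H(0)=\Psi(m)$, which is~\eqref{eq:convex}.
\end{proof}

\subsection{Achievability}\label{sec:ach}

We run FSA with a fixed frame length, restart it periodically, and serve the few remaining packets in reserved slots.

\begin{proof}[Proof of Theorem~\ref{th:cap}(2)]
Choose $\alpha_1<\alpha$ and $p$ with $\Lambda<\Lambda_p(\alpha_1)$. Then choose a rational $\epsilon\in(0,\alpha-\alpha_1)$ and $\mu$ with
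\[
\lambda:=(1+\epsilon)\Lambda<\mu<\Lambda_p(\alpha_1).
\]
Fix an integer $c$ with $(1-g_1/4)^c\le1/8$. We will take $K$ large, and then $L$ large with $S=\epsilon KL/(2c)$ an integer.

\textbf{Step 1: main frames.}
Divide time into epochs, each consisting of $K$ main frames of $L$ slots followed by $2cS$ reserve slots. A new packet is assigned to the next epoch and chooses $j\in\{1,\dots,K\}$ uniformly. It contends in main frames $j,\dots,K$ of that epoch, with access probability $p$.

The classes have independent $\Poi(\lambda L)$ sizes, and the first is w.h.p.\ at most $\mu L$. Apply Lemmas~\ref{le:DE}, \ref{le:sus} and~\ref{le:below} with $\delta=0$, arrival rate $\lambda$ and load $\alpha_1$. W.h.p.\ every main frame has load at most $\alpha_1$, and the number $R_0$ of packets left undecoded is at most $\alpha_1L/p$. All backlogs are bounded by the $\Poi(\lambda KL)$ population of the epoch. So the expected number of transmissions in its main frames is at most $(\alpha_1+o(1))KL$.

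Put $\theta_0=24/(g_1S)=48c/(g_1\epsilon KL)$. The same Poisson bound shows that $\E e^{2\theta_0R_0}$ stays bounded as $L\to\infty$. Therefore
\[
\limsup_{L\to\infty}\E e^{\theta_0R_0}\le\exp\Bigl(\frac{48c\,\alpha_1}{g_1\epsilon pK}\Bigr).
\]
For large $K$ and then large $L$, we thus have
\begin{equation}\label{eq:start}
\E e^{\theta_0R_0}\le2,\qquad\theta_0\le g_1/16 .
\end{equation}

\textbf{Step 2: reserve slots.}
Number the reserve slots consecutively. For $k\ge0$, give level $k$ to those whose number is an odd multiple of $2^k$. Partition the epochs into consecutive $k$-blocks of $4^k$ epochs. A $k$-block contains $cS2^k$ slots of level $k$, which we divide into $c$ successive frames of $S2^k$ slots.

A packet assigned to the $b$th $k$-block schedules one uniform slot in each level-$k$ frame of the $(b+2)$th $k$-block. For each packet, level $k$ then ends before level $k+1$ begins. Acknowledgements are sent at the end of every frame.

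Consider the packets left by the main frames. Say that such a packet \emph{passes} when it is the only one not yet passed in its reserve slot and is decodable there on its own. A packet that has passed is decoded. Let $R_k$ count the packets of a $k$-block that were left by the main frames and have not passed before level $k$. The following lemma is proved in Appendix~\ref{app:rescue}.

\begin{lemma}\label{le:rescue}
Under~\eqref{eq:start}, $\E R_k\le(2/3)^k/\theta_0$ for all $k\ge0$.
\end{lemma}

By symmetry, each epoch contributes $4^{-k}\E R_k$ packets to $R_k$ on average. In particular every packet is eventually decoded. A packet decoded in the main frames waits at most two epochs, and one that passes at level $k$ waits at most $4^{k+1}$ epochs. Measured in epochs, the expected total delay of the packets of one epoch is at most $2\lambda KL+4\sum_k\E R_k<\infty$.

Their expected number of reserve transmissions is at most $c\sum_k4^{-k}\E R_k\le2c/\theta_0\le\epsilon KL$. Hence $\limsup_T\E W_T/T\le\alpha_1+\epsilon+o(1)$, which is below $\alpha$ for large $L$.
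\end{proof}

\section{Conclusion}\label{sec:concl}

With ideal cancellation across frames, the stability threshold of FSA rises from $\alpha g(\alpha)$ to $\int_0^\alpha g$, in the limit of a small access probability and long, slowly shrinking frames. For Poisson arrivals, the same function is the exact capacity of acknowledgement-based access at load $\alpha$. The proofs rest on a conservation law for the decoding wave and on the positive dependence among undecoded packets.

Our arguments give no useful estimate of the delay or memory needed near capacity, and the upper bound does not cover users that observe the whole channel. These questions remain open, as does the exact threshold for $p=1$.

\appendices

\section{Proof of Lemma~\ref{le:one}}\label{app:one}
{\makeatletter\def\@currentlabel{2}\makeatother\label{th:two-alias}}
\begin{proof}
Here $g(y)=e^{-y}$, and $w(y)=y(1-e^{-y})$ is an increasing bijection of $[0,\infty)$. Define $\kappa$ by $\kappa(w(y))=2/(2e^y-1)$. Then $\kappa(0)=2$, and
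\[
\kappa'(w(y))=-\frac{4}{(2-e^{-y})^2\,(e^y-1+y)}
\]
is negative and increasing in $y>0$. So $\kappa$ is positive, decreasing and convex.

Take sequences as in Definition~\ref{def:sus}. For $1\le t\le K$ we have $x_t=(1-e^{-y_t})x_{t+1}$, which can be written as
\[
x_{t+1}-x_t=\tfrac12(x_t+x_{t+1})\,\kappa(w_t).
\]
By convexity and~\eqref{eq:inc}, for $1\le t\le K+1$,
\[
\int_{w_{t-1}}^{w_t}\kappa\le\tfrac12\mu x_t\bigl(\kappa(w_{t-1})+\kappa(w_t)\bigr).
\]
This also holds if $w_t<w_{t-1}$, when the left side is negative. Summing over $t$ gives
\[
\int_0^{w_{K+1}}\kappa\le\mu\Bigl(x_1+\sum_{t=1}^K(x_{t+1}-x_t)+\tfrac12\kappa(w_{K+1})\Bigr)=\mu\bigl(1+\tfrac12\kappa(w_{K+1})\bigr).
\]
If $w_{K+1}\ge\alpha$, it follows that $\int_0^\alpha\kappa\le\mu(1+\kappa(\alpha)/2)$. This is false for large $\alpha$ whenever $\mu<\int_0^\infty\kappa$. Finally, integration by parts gives
\[
\int_0^\infty\kappa=\int_0^\infty\frac{y(1-e^{-y})e^{-y}}{(1-e^{-y}/2)^2}\,dy=\sum_{k\ge1}\frac{k}{2^{k-1}}\Bigl(\frac1{k^2}-\frac1{(k+1)^2}\Bigr)=4\sum_{k\ge1}\frac{2^{-k}}{k^2}-2\ln2 .
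\]
Euler's identity $\sum_{k\ge1}2^{-k}k^{-2}=\pi^2/12-\frac12\ln^22$ shows that this equals $\Lambda^\circ$.
\end{proof}

\section{Proof of Lemma~\ref{le:yield}}\label{app:yield}
\begin{proof}
Label the undecoded packets of the slot by $P=\{1,\dots,n\}$, independently of their marks. For $A\subseteq P$, let $\cl(A)$ consist of $A$ and all packets recoverable from this slot after $A$ is cancelled. By monotonicity, $\cl$ is increasing and $\cl(\cl(A)\cup A')=\cl(A\cup A')$.

Consider chains $A_0=\cl(\emptyset)$, $A_j=\cl(A_{j-1}\cup\{v_j\})$, in which a deterministic rule selects $v_j\notin A_{j-1}$ from $A_0,\dots,A_{j-1}$. Let $q$ be the first index with $A_q=P$.

We claim that the law of $q$ does not depend on the rule. Given sizes $s_0<\dots<s_q=n$, every rule is consistent with exactly
\[
\binom n{s_0}\prod_{j=1}^q\binom{n-s_{j-1}-1}{s_j-s_{j-1}-1}
\]
nested sequences of sets of these sizes. Since the marks are exchangeable, the probability that the chain equals any one of them depends only on the sizes. This proves the claim.

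For the rule that selects the smallest available label, $q$ counts the $i$ with $i\notin\cl(\{1,\dots,i-1\})$. Hence for every rule
\[
\E(n-q)=\sum_{i=1}^ng_{n-i+1}=\psi(n).
\]

The actual system defines such a rule. Just before each visit to the slot, select one at a time, smallest label first, packets of $P$ that are already decoded but lie outside the current $A_j$, until none remain. After the visit, the decoded part of $P$ is then exactly the current $A_j$. All other randomness is fixed, so the evolution up to the next selection is determined by $A_0,\dots,A_j$. If no further selection would ever occur, complete the chain by smallest labels.

No selected packet is credited to the slot. The credit is therefore at most $n-q$, which proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{le:rescue}}\label{app:rescue}
\begin{proof}
Suppose that $R\le g_1n/4$ packets that have not passed enter a frame of $n$ slots. Reveal their choices in turn. Give a packet weight $\zeta=2$ if it chooses an occupied slot. Otherwise give it weight $1$ if it is not decodable there on its own, and weight $0$ if it is.

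The number $F$ of packets that fail to pass is at most the total weight. Each weight has conditional mean at most $2R/n+1-g_1\le1-g_1/2$. For $0<\theta\le g_1/16$, the conditional mean of $e^{\theta\zeta}$ is thus at most
\[
1+\theta(1-g_1/2)+4\theta^2\le e^{\theta(1-g_1/4)}.
\]
It follows that $\E e^{\theta F}\le e^{\theta(1-g_1/4)R}$. Since $F\le R$, this estimate can be iterated over $c$ frames.

Let $\theta_k=2^{-k}\theta_0$, and let $F_k$ of the $R_k$ packets fail to pass at level $k$. If $R_k\le g_1S2^k/4$, the choice of $c$ and convexity give
\[
\E[e^{\theta_{k+1}F_k}\mid R_k]-1\le e^{\theta_kR_k/16}-1\le\frac{e^{\theta_kR_k}-1}{16}.
\]
Otherwise $\theta_kR_k/2>3$, and $F_k\le R_k$ gives
\[
e^{\theta_{k+1}F_k}-1\le\frac{e^{\theta_kR_k}-1}{e^{\theta_kR_k/2}+1}\le\frac{e^{\theta_kR_k}-1}{16}.
\]

Put $m_k=\E e^{\theta_kR_k}-1$, so that $m_0\le1$ by~\eqref{eq:start}. Up to level $k$, different $k$-blocks use disjoint packets and slots. Hence $R_{k+1}$ is a sum of four independent copies of $F_k$. If $m_k\le1$, then
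\[
m_{k+1}\le(1+m_k/16)^4-1\le e^{m_k/4}-1\le m_k/3 .
\]
Thus $m_k\le3^{-k}$, and $\E R_k\le m_k/\theta_k\le(2/3)^k/\theta_0$.
\end{proof}

\end{document}
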